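# Bisection Banzhaf: An Estimator Governed by Absolute Marginal Contributions

Claude

*Autonomous unpublished manuscript*

## Abstract

General-purpose estimators for Banzhaf values come in two kinds. Monte Carlo averages marginal contributions, but it divides its budget among the $n$ players. Kernel Banzhaf and Maximum Sample Reuse share every evaluation, but each player then inherits the fluctuations of the whole game. Either way, the squared error carries a factor of $n$. We introduce Bisection Banzhaf, an unbiased estimator that locates large marginal contributions by bisecting random walks. Let $\alpha$ be the sum of the players' mean absolute marginal contributions, and let $\beta^2$ be the sum of their mean squared marginal contributions. For every real-valued set function, $O(\log(n)/\epsilon)$ evaluations give squared $\ell_2$ error $\epsilon(\alpha^2+\beta^2)$ with constant probability. We prove that this count is optimal for $n^{-0.99}\le\epsilon<1/16$, that both terms are necessary, and that every non-adaptive estimator can be worse by a factor of nearly $n$. The method extends to all probabilistic values and to Banzhaf interactions of any fixed order $k$, where the gap becomes nearly $n^k$.

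## 1 Introduction

Game-theoretic attribution explains a model by treating its features, or its training points, as players in a cooperative game. The game is a set function $v:2^{[n]}\to\mathbb R$, and one evaluation of $v$ may require running or retraining the model. The Banzhaf value of player $i$ is its mean marginal contribution to a uniformly random set $S\subseteq[n]\setminus\{i\}$ (Banzhaf, 1965):

$$\phi_i=\mathbb E\,\Delta_i(S),\qquad \Delta_i(S)=v(S\cup\{i\})-v(S).$$

Exact computation takes $2^n$ evaluations in general, so the vector $\boldsymbol\phi$ is estimated from a budget of $m$ evaluations.

The Monte Carlo (MC) estimator samples marginal contributions for each player in turn (Bachrach et al., 2010). Its mean squared error is $\frac{2n}{m}\sum_i\operatorname{Var}\Delta_i$. Maximum Sample Reuse (MSR) uses every evaluation for every player. The guarantees for MSR and its successors scale as $\frac nm\max_S v(S)^2$ (Wang & Jia, 2023; Li et al., 2026). Kernel Banzhaf replaces the magnitude of $v$ by the residual of a linear fit (Y. Liu et al., 2024), and later methods use the residual of a learned surrogate (Witter et al., 2025; Z. Liu et al., 2026). In each case the factor $n/m$ remains. Other recent work computes attributions exactly for sparse or low-order games (Erginbas et al., 2026; Uribarri & Matakos, 2026), or selects sets adaptively under a Gaussian process model (Rundel et al., 2026).

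The experiments of Y. Liu et al. (2024) show what sharing gives up. Kernel Banzhaf has the lowest $\ell_2$ error, yet MC is better at ranking all the features. Many values are near zero, and MC's error for a player depends only on that player's marginal contributions. This suggests a question: *must an estimator built from marginal contributions pay for the $n$ players one at a time?*

An ideal importance sampler would not. Let $\alpha=\sum_i\mathbb E|\Delta_i|$. If we knew $\alpha$ and could draw pairs $(i,S)$ with probability proportional to $|\Delta_i(S)|$, then $m$ draws would give mean squared error at most $\alpha^2/m$. A black box offers neither. Even for binary $v$, estimating $\alpha$ within a constant factor can take $\Omega(n/\alpha)$ evaluations (Ron et al., 2011).

**Our Contributions.** We show that the ideal rate is nevertheless attainable, up to a factor of $\log n$ and an additive term that no estimator can avoid. We assume nothing about $v$: it need not be monotone, binary, sparse or of low order. Our results are as follows.

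1. We give an exact formula for Banzhaf values in terms of bisected random walks. It leads to Bisection Banzhaf, an unbiased estimator whose only parameter is its budget.
2. We bound its squared error by $O\big(\frac{\log n}{m}(\alpha^2+\beta^2)\big)$ with constant probability, where $\beta^2=\sum_i\mathbb E\Delta_i^2$. We also bound the error of each player, and we extend the method to probabilistic values and interactions.
3. We prove that the logarithm, both terms, and adaptivity are all necessary. The last bound separates our estimator from MC, MSR, Kernel Banzhaf and every other method that chooses its sets in advance.

## 2 Background

Write $\alpha_i=\mathbb E|\Delta_i(S)|$ and $\beta_i^2=\mathbb E\,\Delta_i(S)^2$. For $U\subseteq[n]$, let

$$\alpha_U=\sum_{i\in U}\alpha_i,\qquad \beta_U^2=\sum_{i\in U}\beta_i^2,$$

so that $\alpha=\alpha_{[n]}$ and $\beta=\beta_{[n]}$. A bar denotes the same quantity with $\Delta_i-\phi_i$ in place of $\Delta_i$. Thus $\bar\alpha_i$ is a mean absolute deviation and $\bar\beta_i$ is a standard deviation. We always have $\alpha^2\le n\beta^2$, and $\alpha^2$ is much smaller when large marginal contributions are rare.

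An *edge* is a pair $e=\{S,S\cup\{i\}\}$ with $i\notin S$. Define $\Delta(e)=\Delta_i(S)$ and $\mathbf z(e)=\operatorname{sign}(\Delta(e))\,\mathbf e_i$, where $\mathbf e_i$ is the $i$th standard basis vector. The symbol $\bot$ means "no edge," and $\mathbf z(\bot)=\mathbf 0$.

Estimators access $v$ only through exact evaluations. An estimator is *non-adaptive* if its choice of sets, which may be random, does not depend on the values it observes. We assume $n\ge2$, and logarithms are base two.

## 3 Bisection Banzhaf

If $v$ differs at the two ends of a path, bisection quickly finds a step where $v$ changes. The difficulty is that changes along a path can cancel, so bisection alone is biased. Our formulation accounts for the cancellations exactly.

### 3.1 Random Walk Formulation

A *walk* $X=(X_0,\dots,X_\ell)$ toggles a uniformly random player at each step. Its length $\ell$ will be a power of two. Let $I(X)$ be the open interval between $v(X_0)$ and $v(X_\ell)$.

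For a threshold $t$ that is not a value of $v$, define $\operatorname{Bisect}(X,t)$ as follows. If $t\notin I(X)$, return $\bot$. Otherwise, exactly one half of $X$ has $t$ in its interval. Recurse on that half until one edge remains, and return that edge. This evaluates $v$ at $\log\ell$ midpoints.

Let $L=\lceil\log n\rceil$. For $0\le j\le L$, let $Y^j$ be a walk of length $2^j$ from a uniformly random set. For $j<L$, let $X^j$ be a fresh walk of the same length from the same set. Let $X^L=Y^L$.

**Theorem 3.1 (Random Walk Equivalence).** *For every function $\psi$ of edges, with $\psi(\bot)=0$,*

$$\sum_{j=0}^L\frac n{2^j}\,\mathbb E\int_{I(Y^j)}\psi\big(\operatorname{Bisect}(X^j,t)\big)\,dt=\sum_{i=1}^n\mathbb E\Big[|\Delta_i(S)|\,\psi(\{S,S\cup\{i\}\})\Big].$$

*In particular, the left side equals $\boldsymbol\phi$ when $\psi=\mathbf z$.*

*Proof of Theorem 3.1.* Take one walk $X$ of length $N=2^L$ from a uniform start, and let $e_s$ be the edge of step $s$. Repeatedly halving $[0,N]$ gives a binary tree of blocks. Write $X_J$ for the part of the walk in block $J$, and $J'$ for the sibling of $J$. The root is its own sibling.

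Fix $t$, and call $J$ *crossing* if $t\in I(X_J)$. A block of length at least two is crossing if and only if exactly one of its halves is. Start at a crossing step and climb the tree while the parent is crossing. The climb ends either at the root or at a crossing block whose sibling is also crossing, and Bisect retraces it. This is a bijection between the crossing steps and the blocks $J$ for which both $J$ and $J'$ are crossing. Summing $\psi$ over both sides and integrating over $t$ gives

$$\sum_J\int_{I(X_{J'})}\psi\big(\operatorname{Bisect}(X_J,t)\big)\,dt=\sum_{s=1}^N|\Delta(e_s)|\,\psi(e_s).\tag{1}$$

Now take expectations. There are $N/2^j$ blocks of length $2^j$. For $j<L$, read $X_J$ and $X_{J'}$ outward from their common endpoint. By reversibility and the Markov property, they are conditionally independent walks from a stationary start. Reversing a walk changes neither its interval nor the output of Bisect. Hence

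$$\sum_{j=0}^L2^{-j}\,\mathbb E\int_{I(Y^j)}\psi\big(\operatorname{Bisect}(X^j,t)\big)\,dt=\mathbb E\big[|\Delta(e_1)|\,\psi(e_1)\big].\tag{2}$$

Each edge equals $e_1$ with probability $2^{1-n}/n$, so multiplying by $n$ proves the theorem. ∎

The proof of (2) applies to any real function on the states of any finite, stationary, reversible chain. A step that stays in place contributes zero. Both of our extensions use this observation.

**Other Random Walk Methods.** The closest earlier technique is the monotonicity tester of Chakrabarty & Seshadhri (2018). It bisects walks of dyadic length to find influential edges of a Boolean function, and we borrow this step. A tester needs only one violating edge, so it does not have to correct the distribution of the edges it finds. In Theorem 3.1, the second walk supplies that correction. Ron et al. (2011) use the endpoints of directed walks to estimate $\alpha$ for monotone Boolean functions, where cancellation cannot occur. Integrating over thresholds is the standard coarea argument.

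### 3.2 The Bisection Banzhaf Algorithm

Sampling the formula directly would be wasteful, because short walks have large weights and rarely detect a change. We therefore probe cheaply first, and then resample the probes in proportion to the change they detect.

> **Algorithm 1: Bisection Banzhaf**
>
> **Input:** set function $v$, integer $R\ge1$. **Output:** estimate $\tilde{\boldsymbol\phi}$.
>
> 1. **Probe.** For each level $j=0,\dots,L$, draw $R$ independent walks $Y$ of length $2^j$ from uniform starts. Evaluate their endpoints and set $w(Y)=\frac{n}{2^jR}|I(Y)|$. Let $W$ be the total weight. If $W=0$, return $\mathbf 0$.
> 2. **Test.** Repeat $M=(L+1)R$ times independently. Choose a probe $Y$ with probability $w(Y)/W$, and choose $t$ uniformly in $I(Y)$. Draw a fresh walk $X$ of the same length from $Y_0$, except that $X=Y$ at level $L$. Evaluate the end of $X$, and keep $(X,t)$ if $t\in I(X)$. Let $K$ be the number of pairs kept. If $K=0$, return $\mathbf 0$.
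> 3. **Bisect.** Draw $R$ kept pairs uniformly with replacement. Return $\frac{WK}{M}$ times the average of $\mathbf z(\operatorname{Bisect}(X,t))$ over these draws.

A rare probe can receive a large weight and be tested many times. This does little harm, because the fresh walks spread its weight over many players. Lemma A.1 makes this precise.

**Time Complexity.** The three stages use at most $2(L+1)R$, $(L+1)R$ and $LR$ evaluations, so $m=4(L+1)R$ suffices. The evaluations can be made in $L+2$ parallel rounds. The remaining work takes $O(mn)$ time, compared with $O(mn^2)$ for Kernel Banzhaf.

### 3.3 Approximation Guarantees

We prove the following results in Appendix A. A subscript $U$ on a vector restricts it to the coordinates in $U$.

**Theorem 3.2.** *For every set function $v$, Algorithm 1 is unbiased, and for every $U\subseteq[n]$,*

$$\mathbb E\|\tilde{\boldsymbol\phi}_U-\boldsymbol\phi_U\|_2\le\frac{2\sqrt{\alpha\,\alpha_U}+5\beta_U}{\sqrt R}.$$

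Taking $U=\{i\}$ shows that a player's error shrinks with its own marginal contributions. As with MC, null players receive exactly zero. Taking $U=[n]$ and selecting among independent runs gives a high-probability bound.

**Corollary 3.3.** *For $\epsilon,\delta\in(0,1/2]$, there is an estimator that uses $O(\log(n)\log(1/\delta)/\epsilon)$ evaluations and satisfies, with probability at least $1-\delta$,*

$$\|\tilde{\boldsymbol\phi}-\boldsymbol\phi\|_2^2\le\epsilon(\alpha^2+\beta^2).\tag{3}$$

*With $O(n\log(1/\delta))$ more evaluations, the right side can be replaced by $\epsilon(\bar\alpha^2+\bar\beta^2)$.*

For example, consider a model that averages any number of trees of depth at most $d$ with outputs in $[0,1]$. Let $v(S)$ be its mean prediction when the features outside $S$ come from a random background point. For a fixed set, tree and background point, at most $d$ toggles change the output. So $\beta^2\le\alpha\le d$, and the squared error is $O(d^2\log(n)/m)$ without any access to the trees.

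Replacing $\mathbf z$ by its entrywise absolute value estimates $(\alpha_i)_{i}$ with the same guarantee and the same proof. For a binary function of total influence $\alpha$, this gives all $n$ influences with squared error $O((\alpha+\alpha^2)\log(n)/m)$.

**Comparison of Theoretical Guarantees.** Suppose MC were told every $\bar\beta_i$ and divided its budget optimally. Its mean squared error would be $\frac2m(\sum_i\bar\beta_i)^2$. Both $\bar\alpha$ and $\bar\beta$ are at most $\sum_i\bar\beta_i$. So once $m$ exceeds a constant multiple of $n$, our centered bound is within a factor $O(\log n)$ of this benchmark on every game. It can be smaller by a factor of nearly $n$.

Kernel Banzhaf guarantees error $O(\frac nm\gamma\|\boldsymbol\phi\|_2^2)$ with constant probability, where $\gamma\|\boldsymbol\phi\|_2^2=4\sum_{|T|\ne1}\hat v(T)^2$ in terms of Fourier coefficients. We have $\bar\beta^2=4\sum_{|T|\ge2}|T|\hat v(T)^2$ and $\bar\alpha^2\le n\bar\beta^2$. So our centered bound is within a factor $O(d\log n)$ of theirs for games of degree $d$. The two bounds are not ordered in general. Kernel Banzhaf's is better on parity, while Theorem 4.2 gives games on which Kernel Banzhaf loses a factor of nearly $n$.

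### 3.4 Extension to Probabilistic Values

A probabilistic value draws $S\subseteq[n]\setminus\{i\}$ with probability $p_{|S|}$, where $\sum_s\binom{n-1}sp_s=1$. In this subsection, $\phi_i$, $\alpha_i$ and $\beta_i$ refer to that distribution. Set $p_{-1}=p_n=0$ and

$$q(S)=\max(p_{|S|-1},p_{|S|}),\qquad\kappa=\frac12\sum_{S\subseteq[n]}q(S),\qquad\nu=n\kappa.$$

We make three changes to Algorithm 1:

- Walks start from the distribution $\pi(S)=q(S)/(2\kappa)$.
- A step picks $i$ uniformly and toggles it with probability $p_{|S\setminus\{i\}|}/q(S)$.
- We use $\nu$ in place of $n$ in the weights and in $L$.

**Theorem 3.4 (Probabilistic Value Approximation).** *The modified algorithm is unbiased, uses $O(R\log n)$ evaluations, and satisfies, for every $U\subseteq[n]$,*

$$\mathbb E\|\tilde{\boldsymbol\phi}_U-\boldsymbol\phi_U\|_2\le\frac{2\sqrt{\alpha\,\alpha_U}+5\sqrt\kappa\,\beta_U}{\sqrt R}.$$

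Since $p_{|S\setminus\{1\}|}\le q(S)\le p_{|S|-1}+p_{|S|}$, we have

$$1\le\kappa\le\frac12\sum_s\binom{n-1}sp_s\Big(\frac n{s+1}+\frac n{n-s}\Big)\le n.$$

Banzhaf values have $\kappa=1$, and Shapley values have $\kappa\le1+\ln n$. Some dependence on the weights is necessary. If $p_0=1$ and $v$ is the indicator of an unknown singleton, then $\alpha=\beta=1$, but finding the singleton takes $\Omega(n)$ evaluations.

### 3.5 Extension to Interactions

For $|T|=k$ and $S\subseteq[n]\setminus T$, let

$$\Delta_T(S)=\sum_{T'\subseteq T}(-1)^{k-|T'|}v(S\cup T').$$

The Banzhaf interaction of $T$ is $\phi_T=\mathbb E\,\Delta_T(S)$ for uniform $S$ (Grabisch & Roubens, 1999). See Thies et al. (2026) for recent estimators. Let $\boldsymbol\phi^{(k)}$ list the $\binom nk$ interactions, and define

$$\alpha_{(k)}=\sum_{|T|=k}\mathbb E|\Delta_T|,\qquad\beta_{(k)}^2=\sum_{|T|=k}\mathbb E\,\Delta_T^2.$$

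MC pays a factor of $\binom nk$ for this task. In Appendix B, we avoid it by bisecting $k$ walks one after another.

**Theorem 3.5 (Interaction Approximation).** *Fix $k$. For every integer $R\ge1$, there is an unbiased estimator that uses $O_k(R\log^{2k+1}n)$ evaluations and satisfies, for every $v$,*

$$\mathbb E\|\tilde{\boldsymbol\phi}^{(k)}-\boldsymbol\phi^{(k)}\|_2\le\frac{\alpha_{(k)}+\beta_{(k)}}{\sqrt R}.$$

## 4 Lower Bounds

The proofs for this section appear in Appendix C. We begin with the sample complexity.

**Theorem 4.1.** *Let $1/n\le\epsilon<1/16$. An estimator that satisfies (3) with probability at least $1/2$ on every game needs $\Omega(\log(16\epsilon n)/\epsilon)$ evaluations.*

So for constant $\delta$ and $n^{-0.99}\le\epsilon<1/16$, Corollary 3.3 is optimal up to a constant factor. The next result covers larger budgets and treats the two terms separately.

**Theorem 4.2.** *Fix $k\ge1$. There is a constant $c>0$ such that the following holds for all large $n$. Let $A,B>0$, put $\rho=A^2\log^k(m)/B^2$, and suppose*

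$$\rho\le n^k,\qquad n^k\max(1,1/\rho)\le m\le2^{\sqrt n/4}.$$

*For every estimator using $m$ evaluations, there is a game with $\alpha_{(k)}\le A$ and $\beta_{(k)}\le B$ on which, with probability at least $1/2$,*

$$\|\tilde{\boldsymbol\phi}^{(k)}-\boldsymbol\phi^{(k)}\|_2^2\ge\frac cm\Big(A^2+\frac{B^2}{\log^km}\Big).$$

*If the estimator is non-adaptive and $m\ge n^{2k}/\rho$, the right side can be replaced by $c\,n^kB^2/(m\log^km)$.*

The condition $\rho\le n^k$ loses only logarithms, since $\alpha_{(k)}^2\le n^k\beta_{(k)}^2$ always holds.

For a concrete case, take $k=1$ and $A=B=1$. Bisection Banzhaf has squared error $O(\log(n)/m)$. For $n^2\le m\le2^{\sqrt n/4}$, every non-adaptive estimator has worst-case error $\Omega(n/(m\log m))$, whatever surrogate it fits. For large $m\le n^2$, apply the theorem to $\lfloor\sqrt m\rfloor$ players and make the rest null. The non-adaptive error is then $\Omega(1/(\sqrt m\log m))$, so the gap is already nearly $\sqrt n$ at linear budgets.

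## 5 Conclusion

An estimator built from marginal contributions need not pay for each player separately. Adaptive bisection attains the rate of ideal importance sampling on every game, up to a logarithm and a necessary second-moment term.

Our results are theoretical, and we report no experiments. A logarithmic gap remains between our bounds for $m>n$. We also assume exact evaluations: independent perturbations of size $\sigma$ can add about $n\sigma$ to $\alpha$. Combining our guarantee with the noise tolerance of Kernel Banzhaf is a natural next step.

## References

- Alon, N., Yuster, R., and Zwick, U. Color-coding. *Journal of the ACM*, 1995.
- Bachrach, Y., Markakis, E., Resnick, E., Procaccia, A. D., Rosenschein, J. S., and Saberi, A. Approximating power indices: theoretical and empirical analysis. *Autonomous Agents and Multi-Agent Systems*, 2010.
- Banzhaf, J. F. Weighted voting doesn't work: a mathematical analysis. *Rutgers Law Review*, 1965.
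- Chakrabarty, D. and Seshadhri, C. Adaptive Boolean monotonicity testing in total influence time. arXiv:1801.02816, 2018.
- Erginbas, Y. E., Kang, J. S., Polito, E., and Ramchandran, K. Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246, 2026.
- Grabisch, M. and Roubens, M. An axiomatic approach to the concept of interaction among players in cooperative games. *International Journal of Game Theory*, 1999.
- Krengel, U. *Ergodic Theorems*. De Gruyter, 1985.
- Li, W., Yu, Y., and Low, B. K. H. Adalina: adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438, 2026.
- Liu, Y., Witter, R. T., Korn, F., Alrashed, T., Paparas, D., Musco, C., and Freire, J. Kernel Banzhaf: a fast and robust estimator for Banzhaf values. arXiv:2410.08336, 2024.
- Liu, Z., Lee, K., Zhang, Y., and Tang, W. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827, 2026.
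- Nemirovsky, A. S. and Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Ron, D., Rubinfeld, R., Safra, M., and Weinstein, O. Approximating the influence of a monotone Boolean function in $O(\sqrt n)$ query complexity. arXiv:1101.5345, 2011.
- Rundel, D., Witter, R. T., Thies, S. M. A. R., Feurer, M., Fumagalli, F., and Bischl, B. ShapleyOG: fast adaptive Shapley value estimation with odd Gaussian processes. arXiv:2611.07173, 2026.
- Thies, S. M. A. R., Baniecki, H., Witter, R. T., Hüllermeier, E., Muschalik, M., and Fumagalli, F. Proxy-based approximation of Shapley and Banzhaf interactions. arXiv:2605.22738, 2026.
- Traub, J. F., Wasilkowski, G. W., and Woźniakowski, H. *Information-Based Complexity*. Academic Press, 1988.
- Uribarri, G. and Matakos, A. The price of exact Shapley values: lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.
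- Wang, J. T. and Jia, R. Data Banzhaf: a robust data valuation framework for machine learning. *AISTATS*, 2023.
- Witter, R. T., Liu, Y., and Musco, C. Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. *NeurIPS*, 2025.

## A Bisection Banzhaf Approximation Guarantees

We prove Theorem 3.4, which gives Theorem 3.2 when the weights are those of Banzhaf. Let $P$ be the transition matrix of the walk. Then

$$\pi(S)P(S,S\triangle\{i\})=\frac{p_{|S\setminus\{i\}|}}{2\nu},\qquad P(S,S\triangle\{i\})\le\frac1n.\tag{4}$$

So the walk is reversible, and a stationary step traverses the edge $\{S,S\cup\{i\}\}$ with probability $p_{|S|}/\nu$. By (2), Theorem 3.1 holds with $\nu$ in place of the factor $n$. The evaluation count follows from $\nu\le n^2$.

Write $\|\xi\|=(\mathbb E\xi^2)^{1/2}$. We use two classical inequalities.

- **Dominated ergodic theorem** (Krengel, 1985). A stationary nonnegative sequence $(\xi_r)$ satisfies $\big\|\sup_u\frac1u\sum_{r=0}^{u-1}\xi_r\big\|\le2\|\xi_0\|$.
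- **Doob's inequality.** For $\xi\ge0$ and any filtration $(\mathcal F_r)$, we have $\|\sup_r\mathbb E[\xi\mid\mathcal F_r]\|\le2\|\xi\|$.

The main step is to show that the probe stage has variance free of the factor $n$. Fix a player $i$. For a level-$j$ probe $Y$, with $X$ drawn as in the test stage, define

$$Z_j=\frac\nu{2^j}\,\mathbb E\Big[\int_{I(Y)}\big|z_i(\operatorname{Bisect}(X,t))\big|\,dt\ \Big|\ Y\Big].$$

**Lemma A.1 (Probe Variance).** $\sum_{j=0}^L\mathbb EZ_j^2\le18\kappa\beta_i^2$.

*Proof of Lemma A.1.* Let $(X_s)_{s\in\mathbb Z}$ be a stationary walk, and let $N=2^L$. Put $g_s=\nu|v(X_s)-v(X_{s-1})|$ if step $s$ toggles $i$, and $g_s=0$ otherwise. Let $f(S)=\mathbb E[g_1\mid X_0=S]$, and write $\|f\|=\|f(X_0)\|$. By (4),

$$\mathbb Eg_s^2=\nu\beta_i^2,\qquad\|f\|^2\le\frac1n\,\mathbb Eg_1^2=\kappa\beta_i^2.$$

By reversibility, we also have $\mathbb E[g_s\mid X_s,X_{s+1},\dots]=f(X_s)$. Bisect can end at a step only if $t$ lies between the two values of that step. So on a walk of length $\ell$,

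$$\nu\int\big|z_i(\operatorname{Bisect}(X,t))\big|\,dt\le\sum_{s=1}^\ell g_s.\tag{5}$$

*The top level.* By (5), $Z_L\le\frac1N\sum_{s=1}^Ng_s$. For $s<s'$, conditioning on $X_s,\dots,X_{s'-1}$ gives $\mathbb E[g_sg_{s'}]=\mathbb E[f(X_s)f(X_{s'-1})]\le\|f\|^2$. Since $N\ge\nu$,

$$\mathbb EZ_L^2\le\frac\nu N\beta_i^2+\|f\|^2\le2\kappa\beta_i^2.\tag{6}$$

*The other levels.* For $j<L$, inequality (5) gives $Z_j\le F_j(Y_0)$, where

$$F_j=2^{-j}\sum_{r=0}^{2^j-1}P^rf.\tag{7}$$

For a non-root block $J$ of $[0,N]$, let $2^{j(J)}$ be its length and let $c(J)$ be the endpoint it shares with its sibling. Reading the two blocks outward from $c(J)$, as in Theorem 3.1,

$$\sum_{j<L}\mathbb EZ_j^2\le\sum_{j<L}\mathbb E[Z_jF_j(Y_0)]=\frac\nu N\,\mathbb E\sum_{J\ne\text{root}}F_{j(J)}(X_{c(J)})\int_{I(X_{J'})}\big|z_i(\operatorname{Bisect}(X_J,t))\big|\,dt.$$

By the bijection behind (1), for each $t$, each step is reached from at most one block in this sum. Therefore

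$$\sum_{j<L}\mathbb EZ_j^2\le\frac1N\sum_{s=1}^N\mathbb E\Big[g_s\max_{J\supseteq[s-1,s],\ J\ne\text{root}}F_{j(J)}(X_{c(J)})\Big].\tag{8}$$

Fix $s$. If $J\supseteq[s-1,s]$ has length $2^j$, then either $s\le c(J)<s+2^j$ or $s-1-2^j<c(J)\le s-1$. So the maximum in (8) is at most $G^++G^-$, where

$$G^+=\max\{F_j(X_c):\ j<L,\ s\le c<s+2^j\},$$

and $G^-$ is defined in the same way backward from time $s-1$.

Let $f^*=\sup_u\frac1u\sum_{r=s}^{s+u-1}f(X_r)$. For $s\le c<s+2^j$, the window $[c,c+2^j)$ lies inside $[s,s+2^{j+1})$. The Markov property then gives

$$F_j(X_c)\le2\,\mathbb E[f^*\mid X_s,\dots,X_c].$$

The two maximal inequalities yield $\|G^+\|\le4\|f^*\|\le8\|f\|$. Since $G^+$ depends only on $X_s,X_{s+1},\dots$,

$$\mathbb E[g_sG^+]=\mathbb E[f(X_s)G^+]\le8\|f\|^2.$$

The same bound holds for $G^-$ by time reversal. So (8) is at most $16\kappa\beta_i^2$, and adding (6) proves the lemma. ∎

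*Proof of Theorems 3.2 and 3.4.* Let $\boldsymbol\phi'$ be the conditional mean of $\tilde{\boldsymbol\phi}$ after the probe stage, and let $\boldsymbol\phi''$ be its conditional mean after the test stage. Writing $j(Y)$ for the level of a probe,

$$\boldsymbol\phi''=\frac WM\sum_{\text{tests}}\mathbf z(\operatorname{Bisect}(X,t)),$$

$$\boldsymbol\phi'=\frac1R\sum_{\text{probes }Y}\frac\nu{2^{j(Y)}}\,\mathbb E\Big[\int_{I(Y)}\mathbf z(\operatorname{Bisect}(X,t))\,dt\ \Big|\ Y\Big].$$

Define $\alpha_i''$ and $\alpha_i'$ by the same formulas with $|z_i|$ in place of $\mathbf z$. Theorem 3.1 gives $\mathbb E\boldsymbol\phi'=\boldsymbol\phi$, so the estimator is unbiased. It also gives $\mathbb E\alpha_i''=\mathbb E\alpha_i'=\alpha_i$. We now bound the error of each stage.

The probes are independent, so Lemma A.1 gives $\operatorname{Var}\phi_i'\le18\kappa\beta_i^2/R$. Hence

$$\mathbb E\|\boldsymbol\phi_U'-\boldsymbol\phi_U\|_2\le5\sqrt\kappa\,\beta_U/\sqrt R.$$

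Given the probes, the tests are independent and $z_i^2=|z_i|$. So the conditional variance of $\phi_i''$ is at most $W\alpha_i'/M$. A stationary step changes $v$ by $\alpha/\nu$ in mean absolute value, so the triangle inequality gives $\mathbb EW\le(L+1)\alpha$. By Jensen's inequality and Cauchy–Schwarz,

$$\mathbb E\|\boldsymbol\phi_U''-\boldsymbol\phi_U'\|_2\le\mathbb E\sqrt{W\alpha_U'/M}\le\sqrt{\alpha\,\alpha_U/R}.$$

Finally, let $V=WK/M$. Then $V=\sum_i\alpha_i''$, so $\mathbb EV=\alpha$. Given the first two stages, the variance of $\tilde\phi_i$ is at most $V\alpha_i''/R$. Hence

$$\mathbb E\|\tilde{\boldsymbol\phi}_U-\boldsymbol\phi_U''\|_2\le\mathbb E\sqrt{V\alpha_U''/R}\le\sqrt{\alpha\,\alpha_U/R}.$$

Adding the three bounds completes the proof. ∎

*Proof of Corollary 3.3.* By Markov's inequality, one run is within distance $r=4(2\alpha+5\beta)/\sqrt R$ of $\boldsymbol\phi$ with probability at least $3/4$. Among $O(\log(1/\delta))$ independent runs, more than half are within $r$ with probability at least $1-\delta$.

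Following Nemirovsky & Yudin (1983), return the output that is the center of the smallest ball containing more than half of the outputs. That ball has radius at most $2r$ and contains an output within $r$ of $\boldsymbol\phi$. So the error is at most $3r$, and $R=O(1/\epsilon)$ gives (3).

For the centered bound, begin each run by drawing one random marginal contribution $c_i$ for each player, at a cost of $2n$ evaluations. Run Algorithm 1 on $v(S)-\sum_{i\in S}c_i$, and add $\mathbf c$ to the result. The new game has marginal contributions $\Delta_i-c_i$. On average over $\mathbf c$, its parameters $\alpha$ and $\beta$ are at most $2\bar\alpha$ and $\sqrt2\,\bar\beta$. So a run has expected error at most $(4\bar\alpha+8\bar\beta)/\sqrt R$, and the same argument applies. ∎

## B Extension to Interactions

*Proof of Theorem 3.5.* As in color-coding (Alon et al., 1995), give each player one of $k$ colors, independently and uniformly. A $k$-set is *rainbow* if it contains every color, which happens with probability $k!/k^k$.

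A walk of color $c$ moves on the subsets of the players of that color. Each step picks $i\in[n]$ uniformly and toggles it if it has color $c$. This chain is reversible with uniform stationary distribution. Let $L=\lceil\log n\rceil$.

Given one walk $Y_c$ of each color, with start $Y_c(0)$ and end $Y_c(1)$, define

$$D(Y_1,\dots,Y_k)=\sum_{x\in\{0,1\}^k}(-1)^{k-|x|}\,v\Big(\bigcup_cY_c(x_c)\Big).$$

We treat an edge as a walk from its smaller set to its larger one. If all $k$ arguments are edges, then $D=\Delta_T(S)$, where $T$ is the set of their players and $S$ is the union of their smaller sets.

*Probes.* A probe at level $(j_1,\dots,j_k)\in\{0,\dots,L\}^k$ consists of a fresh coloring and independent stationary walks $Y_c$ of length $2^{j_c}$. Its weight is

$$\omega=\frac{k^k}{k!}\,|D(Y_1,\dots,Y_k)|\prod_c\frac n{2^{j_c}}.$$

The quantity $D$ is additive over the steps of each walk, taken with their directions. So the triangle inequality gives $\mathbb E\omega\le\alpha_{(k)}$.

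*Refinement.* We replace $Y_1,\dots,Y_k$ by edges $e_1,\dots,e_k$, one color at a time. Write $D_c=|D(e_1,\dots,e_c,Y_{c+1},\dots,Y_k)|$. At color $c$, let $u(Q)$ be the alternating sum over the other $k-1$ current arguments, with the color-$c$ part of the set fixed to $Q$. Then $u$ differs by $D_{c-1}$ in absolute value between the ends of $Y_c$.

Draw $t$ uniformly between these two values. Let $X_c$ be a fresh walk with the same start and length, except that $X_c=Y_c$ if $j_c=L$. Let $e_c$ be the result of bisecting $X_c$ with respect to $u$ and $t$.

If any bisection returns $\bot$, the output is $\mathbf o=\mathbf 0$. Otherwise it is $\mathbf o=\operatorname{sign}(D(e_1,\dots,e_k))\,\mathbf e_T$. A refinement uses at most $k2^{k-1}(L+3)$ evaluations.

*Mean.* Fix the coloring and apply (2) to color $1$, taking $\psi(e_1)$ to be the expected final output given $e_1$ and the other probe walks. This replaces the sum over $j_1$ by $n$ times an expectation over one stationary step $e_1$, and it replaces $D_0$ by $D_1$. Repeat for colors $2,\dots,k$. Apart from the factor $k^k/k!$, the result is

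$$n^k\,\mathbb E[D_k\,\mathbf o]=\sum_{T\text{ rainbow}}\phi_T\,\mathbf e_T,$$

where the expectation is over independent stationary steps. Averaging over colorings gives $\sum_{\text{levels}}\mathbb E[\omega\mathbf o]=\boldsymbol\phi^{(k)}$.

*Probe variance.* Fix the walks $X_c$ and $Y_c$, and one step $e_c$ of each $X_c$. Given the earlier choices, bisection ends at that step with probability at most $D_c/D_{c-1}$. These ratios telescope, so all $k$ steps are selected with probability at most $D_k/D_0$.

Let $T$ be rainbow, with player $i_c$ of color $c$. For a function $h$ of the subsets of the other color-$c$ players, define

$$(\mathcal A_ch)(Y_c)=\mathbb E\Big[\frac n{2^{j_c}}\sum_{s:\ \text{step }s\text{ of }X_c\text{ toggles }i_c}h(X_{c,s}\setminus\{i_c\})\ \Big|\ Y_c\Big].$$

The telescoping bound says that

$$\mathbb E[\omega|o_T|\mid\text{probe}]\le\frac{k^k}{k!}\,(\mathcal A_1\otimes\cdots\otimes\mathcal A_k)|\Delta_T|.$$

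For $j_c<L$, the operator $\mathcal A_c$ is an average of Markov operators, as in (7), so its $L^2$ norm is at most $1$. For $j_c=L$, the computation in (6), with $|h|$ in place of $|\Delta_i|$, bounds its norm by $\sqrt2$. The tensor product therefore has norm at most $2^{k/2}$. Since $o_T=0$ unless $T$ is rainbow,

$$\mathbb E\Big[\mathbb E[\omega o_T\mid\text{probe}]^2\Big]\le\frac{k^k}{k!}\,2^k\,\mathbb E\Delta_T^2\le6^k\,\mathbb E\Delta_T^2.\tag{9}$$

*The estimator.* Draw $R_1=6^k(L+1)^kR$ independent probes at each level, and let $W=\frac1{R_1}\sum\omega$. Choose $M=(L+1)^{2k}R$ probes independently, with probability proportional to $\omega$. Refine each one, and return $W$ times the average output. If $W=0$, return $\mathbf 0$.

This estimator is unbiased and uses $O_k(R\log^{2k+1}n)$ evaluations. By (9), its conditional mean given the probes has mean squared error at most $\beta_{(k)}^2/R$. Since $\|\mathbf o\|_2\le1$, its expected distance from that conditional mean is at most

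$$\frac{\mathbb EW}{\sqrt M}\le\frac{(L+1)^k\alpha_{(k)}}{\sqrt M}=\frac{\alpha_{(k)}}{\sqrt R}.$$

The triangle inequality completes the proof. ∎

## C Lower Bounds

*Proof of Theorem 4.1.* Let $s$ be the largest odd integer below $1/(16\epsilon)$, so $s\ge1/(48\epsilon)$. Form $s$ disjoint groups of $b=\lfloor n/s\rfloor\ge\lfloor16\epsilon n\rfloor\ge16$ players. A *committee* contains one player from each group.

At most $2^sb^{s/4}\le b^{s/2}$ committees differ from a given one in fewer than $s/4$ groups. So we can greedily choose at least $b^{s/2}$ committees that pairwise differ in at least $s/4$ groups.

For each of them, let $v(S)=1$ if $S$ contains a majority of the committee, and $v(S)=0$ otherwise. Each member has

$$\phi_i=\alpha_i=\beta_i^2=\varphi,\qquad\text{where }\varphi=2^{1-s}\binom{s-1}{(s-1)/2}\ge\frac1s,$$

and all other players are null. Hence $\epsilon(\alpha^2+\beta^2)\le2\epsilon s^2\varphi^2<s\varphi^2/8$. The Banzhaf vectors of two chosen games are at squared distance at least $s\varphi^2/2$, so an estimate satisfying (3) identifies the game.

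Some fixed random seed succeeds on at least half of the games. The answers are binary, so $2^m\ge b^{s/2}/2$. Therefore $m\ge\frac s4\log b$. ∎

*Proof of Theorem 4.2.* We hide the large differences behind a few address players, a device also used by Ron et al. (2011). Implied constants depend only on $k$.

*The random game.* Choose $r=\lceil3\log m\rceil\le\sqrt n$ address players, and let $d=\binom{n-r}k\asymp n^k$. For a set $S$, let $a(S)$ be its intersection with the address players. Let $\boldsymbol\chi(S)\in\mathbb R^d$ have entries $\prod_{i\in T}(\mathbb 1[i\in S]-\frac12)$, indexed by the $k$-sets $T$ of non-address players.

Set $\mu=\rho/n^k\le1$ and $h=c_1A/\rho$, for a small constant $c_1$. Draw $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\mathbf I_d)$. Independently for each address $a$, draw $\boldsymbol\eta_a\sim\mathcal N(\mathbf 0,\mathbf I_d)$ and $\zeta_a\sim\operatorname{Bernoulli}(\mu)$. Call $a$ *active* if $\zeta_a=1$. Define

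$$v(S)=h\,\zeta_{a(S)}\,\langle\boldsymbol\theta+\boldsymbol\eta_{a(S)},\boldsymbol\chi(S)\rangle.$$

At most $r^jn^{k-j}$ sets $T$ of size $k$ contain exactly $j$ address players. For such a set, $\Delta_T(S)$ is a signed sum of $2^j$ terms. Each term is $h\zeta_a$ times an independent centered Gaussian of variance at most $2n^j$. Using $r\le\sqrt n$,

$$\mathbb E\alpha_{(k)}\lesssim h\mu\sum_{j=0}^kr^jn^{k-j/2}\lesssim h\rho=c_1A,\qquad\mathbb E\beta_{(k)}^2\lesssim h^2\mu\,r^kn^k\lesssim c_1^2B^2.$$

For small $c_1$, Markov's inequality shows that each of $\alpha_{(k)}\le A$ and $\beta_{(k)}\le B$ fails with probability at most $1/10$.

The interactions among non-address players form the vector $\mathbf y=h2^{-r}\sum_a\zeta_a(\boldsymbol\theta+\boldsymbol\eta_a)$. Since $1/\rho\le m$ and $2^r\ge m^3$,

$$\mathbb E\|\mathbf y-h\mu\boldsymbol\theta\|_2^2\le2h^2\mu d\,2^{-r}\le2c_1^2A^2/m^2.$$

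So, except with probability at most $1/10$,

$$\|\mathbf y-h\mu\boldsymbol\theta\|_2^2\le20c_1^2A^2/m^2.\tag{10}$$

*What the estimator learns.* Let $\boldsymbol\Pi_a$ be the orthogonal projection onto the span of the vectors $\boldsymbol\chi(S)$ evaluated at address $a$. Let $Q=\sum_{a\text{ active}}\operatorname{rank}\boldsymbol\Pi_a$.

Condition on the estimator's seed and on all the $\zeta_a$. Each answer is then a linear functional of a Gaussian vector, and each functional is determined by the earlier answers. The posterior is therefore the same as if the evaluated sets had been fixed in advance (see Traub et al., 1988). The answers reveal exactly $\boldsymbol\Pi_a(\boldsymbol\theta+\boldsymbol\eta_a)$ for each active $a$. So the posterior of $\boldsymbol\theta$ is Gaussian with covariance

$$\boldsymbol\Sigma=\Big(\mathbf I+\sum_{a\text{ active}}\boldsymbol\Pi_a\Big)^{-1},\qquad\operatorname{tr}\boldsymbol\Sigma\ge\frac{d^2}{\operatorname{tr}\boldsymbol\Sigma^{-1}}=\frac{d^2}{d+Q}.$$

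We next bound $Q$, without the conditioning. Always $Q\le m$. Each newly visited address is active with probability $\mu$, independently of the past, and it contributes at most $d$. Hence $\mathbb EQ\le\mu dm\le\rho m$. For a non-adaptive estimator, each evaluation lands at an active address with probability $\mu$, so $\mathbb EQ\le\mu m$.

Put $\bar Q=m\min(1,\rho)$ for the general claim and $\bar Q=\mu m$ for the non-adaptive claim. The hypotheses give $d\le\bar Q\le m$ in both cases. Except with probability at most $1/10$, we have $Q\le10\bar Q$, and then $\operatorname{tr}\boldsymbol\Sigma\ge d^2/(11\bar Q)$.

*The error.* A Gaussian vector $\mathbf g$ with covariance $\boldsymbol\Sigma$ and any mean satisfies, for $\lambda>0$,

$$\mathbb E\exp(-\lambda\|\mathbf g\|_2^2)\le\det(\mathbf I+2\lambda\boldsymbol\Sigma)^{-1/2}\le(1+2\lambda\operatorname{tr}\boldsymbol\Sigma)^{-1/2}.$$

Taking $\lambda=150/\operatorname{tr}\boldsymbol\Sigma$ and applying Markov's inequality gives $\Pr(\|\mathbf g\|_2^2\le\operatorname{tr}\boldsymbol\Sigma/300)<1/10$. Apply this under the posterior to $\mathbf g=\boldsymbol\theta-\tilde{\mathbf y}/(h\mu)$, where $\tilde{\mathbf y}$ is the estimate of $\mathbf y$.

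The five failure events have total probability less than $1/2$. Outside them, the game satisfies both constraints, (10) holds, and

$$\|\tilde{\mathbf y}-h\mu\boldsymbol\theta\|_2^2\ge\frac{(h\mu d)^2}{3300\,\bar Q}\gtrsim\frac{c_1^2A^2}{\bar Q}.$$

Since $\bar Q\le m$ and $m\ge n$, the bound in (10) is less than a quarter of this for large $n$. The triangle inequality then gives $\|\tilde{\mathbf y}-\mathbf y\|_2^2\gtrsim A^2/\bar Q$. By averaging, some fixed game satisfying both constraints has this error with probability at least $1/2$.

Finally, $A^2/\bar Q$ equals $\frac1m\max(A^2,B^2/\log^km)$ in the general case and $n^kB^2/(m\log^km)$ in the non-adaptive case. ∎
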